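# A Short Proof of the Learning Rate of Relaxed Greedy Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*— Lin, Rong, Sun, and Xu derived the learning rate $m^{-(d+2s)/(2d+2s)}$ for a relaxed greedy algorithm, where $m$ is the sample size, $d$ the input dimension, and $s$ the Hölder exponent of the kernel. Their argument rests on an entropy theorem for convex hulls and a localized inequality for empirical processes. We give a self-contained proof that uses neither and loses no logarithm. Each function in the hypothesis space is rounded at random to an element of one fixed finite set, after which a union bound suffices. The printed theorem needs two corrections, concerning the normalization of the dictionary and the variable in which the kernel is smooth. We show by examples that both are necessary. Neither affects Gaussian or inverse multiquadric kernels.**

***Index Terms*— Generalization error, learning theory, randomized rounding, relaxed greedy algorithm.**

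## I. Introduction

A regression algorithm sees finitely many noisy examples and is judged on examples it has not seen. Greedy algorithms build their estimator one dictionary element at a time, which makes them attractive for large data sets. The theoretical question is how fast the error of such an estimator decreases as the sample grows.

Barron *et al.* [2] established the rate $(m/\log m)^{-1/2}$ for orthogonal and relaxed greedy algorithms. Lin *et al.* [1] then proposed a relaxed greedy algorithm (RGA) with a capped step size, and derived the faster rate $m^{-(d+2s)/(2d+2s)}$ for dictionaries generated by a Hölder continuous kernel.

The difficult part of their proof lies in two quoted results. One is a bound on the empirical covering numbers of an $\ell^1$ ball [3], an instance of the entropy theorem for convex hulls [5], [6]. The other is a localized uniform deviation inequality [4], which depends on symmetrization, chaining, and Talagrand's inequality. Machinery of the same kind is used for convex hulls in [8] and for a later relative of the RGA in [9]. More elementary treatments of the $\ell^1$ ball are known [10]–[12], but they lose logarithmic factors.

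This paper gives a proof that is elementary and has no such loss. To our knowledge it is the first with both properties. It consists of two observations.

1. Up to a negligible bias, every function in the $\ell^1$ ball is the mean of a random element of one small finite set, with small variance at every point. The expected square loss is the loss of the mean plus the variance. Hence a risk inequality for the finite set extends to the ball by averaging.
2. The squared empirical distance from the $k$th iterate to the constrained least squares estimator is $O(1/k)$, by a telescoping sum.

The deepest probabilistic tool needed is Markov's inequality.

Several ingredients are borrowed. Sampling from a convex combination is Maurey's method [13], and setting aside the integer parts first is known as residual resampling [14]. Splitting a convex hull along successively finer nets comes from the entropy literature [6], [7]. The closest precedent for the first observation is the use of random approximants in least squares risk bounds by Barron and his coauthors [10], [11]. Comparing greedy iterates with the projection onto a convex hull goes back to [15], and our recursion is that of [2, Theorem 2.2]; see also [16] for its interpretation as a subgradient method. What we add is that unbiased rounding at all scales gives the exact rate directly, with no empirical process theory.

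Section II fixes notation, and Section III states the theorem. Section IV gives two examples that explain its hypotheses. Section V contains the complete proof, and Section VI concludes.

## II. Preliminaries

### A. Review of Learning Theory

Let $X\subset\mathbf R^d$ be bounded; the covering estimate used in [1] also presupposes this. Let $\rho$ be a distribution on $X\times[-M,M]$, with marginal $\rho_X$ and regression function $f_\rho(x)=\mathbf E(y\mid x)$. For independent examples $\mathbf z=(x_i,y_i)_{i=1}^m$ drawn from $\rho$, put

$$\mathcal E(f)=\int (f(x)-y)^2\,d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2 .$$

We write $\|\cdot\|$ for the uniform norm and $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$. The empirical inner product is $\langle f,g\rangle_m=\frac1m\sum_i f(x_i)g(x_i)$, with seminorm $\|\cdot\|_m$. Regarding $y$ as the vector of outputs, we have $\mathcal E_{\mathbf z}(f)=\|y-f\|_m^2$. The excess errors are

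$$\Delta(f):=\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_\rho^2,\qquad \Delta_{\mathbf z}(f):=\mathcal E_{\mathbf z}(f)-\mathcal E_{\mathbf z}(f_\rho). \tag{1}$$

### B. Dictionary and Prior Knowledge

Let $0<s\le1$, and let $\phi$ be a continuous function on $X\times X$ with

$$|\phi(z,x)|\le1,\qquad |\phi(z,x)-\phi(z',x)|\le C_s|z-z'|^s. \tag{2}$$

The dictionary consists of $g_i=\phi(z_i,\cdot)$ for given centers $z_1,\dots,z_n\in X$. We denote by $B_R$ the set of finite sums $\sum_j c_j\phi(\zeta_j,\cdot)$ with $\zeta_j\in X$ and $\sum_j|c_j|\le R$.

The assumption $f_\rho\in\mathcal L_1^r$, with prior parameter $\mathcal B$, is used as in [1, Section V]. It supplies a function $h$, independent of the sample, such that

$$h=\sum_{i=1}^n c_ig_i,\qquad \sum_{i=1}^n|c_i|\le\mathcal B,\qquad \|f_\rho-h\|\le\mathcal Bn^{-r}. \tag{3}$$

Throughout, $C$ denotes constants that depend only on $d$, $s$, $C_s$, and the diameter of $X$.

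## III. The RGA and its Learning Capability

### A. Motivation

Three points in [1] need attention before the theorem can be reproved.

First, the algorithm divides $g_i$ by $\|g_i\|_m$, whereas [1, Lemma 5] counts each quotient as having $\ell^1$ norm at most one. We keep track of the factor omitted there. Example 1 shows that the theorem is false without it.

Second, [1, (10)] places the Hölder condition on $x$, whereas the covering estimate needs it in the center $z$, as in (2). The two conditions coincide for symmetric kernels, which include every kernel named in [1]. Example 2 shows that smoothness in $x$ alone is insufficient.

Third, [1, Proposition 4] bounds the empirical excess error by $\mathcal B^2/k$ by referring to [2, Theorem 2.4]. That theorem gives a bound of this form for the relaxation $1-2/k$. For the relaxation $1-1/k$ used in [1], the question is explicitly left open in [2]. Our proof avoids this estimate, so the third point requires no change in the statement.

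### B. Algorithm

Choose positive numbers $\nu_i$ with $\|g_i\|_m\le\nu_i\le1$, possibly depending on the sample, and set

$$D_n^*=\{\pm g_i/\nu_i:1\le i\le n\},\qquad \kappa=\min_i\nu_i .$$

Start from $f_{\mathbf z}^0=0$. For $k\ge1$, let $\alpha_k=1-1/k$ and $r_k=y-\alpha_kf_{\mathbf z}^{k-1}$, and define

$$\begin{aligned}
g_{\mathbf z}^k&\in\arg\max_{g\in D_n^*}\langle r_k,g\rangle_m,\\
\beta_{\mathbf z}^k&=\arg\min_{0\le\beta\le\mathcal B/k}\big(\beta^2-2\beta\langle r_k,g_{\mathbf z}^k\rangle_m\big),\\
f_{\mathbf z}^k&=\alpha_kf_{\mathbf z}^{k-1}+\beta_{\mathbf z}^kg_{\mathbf z}^k .
\end{aligned}\tag{4}$$

The choice $\nu_i=\|g_i\|_m$ gives exactly the algorithm of [1]. The choice $\nu_i=1$ leaves the dictionary unscaled.

### C. Learning Rate

For $0<\delta<1$, write

$$\varepsilon=m^{-\frac{d+2s}{2d+2s}},\qquad \tau=\varepsilon+\frac{\log(3/\delta)}m .$$

*Theorem 1:* Assume (2) and (3). With probability at least $1-\delta$, the iterates (4) satisfy, for all $k\ge1$ simultaneously,

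$$\mathcal E(f_{\mathbf z}^k)-\mathcal E(f_\rho)\le\frac{6\mathcal B^2}{k}+\frac{12\mathcal B^2n^{-2r}+C(M+\mathcal B)^2\tau}{\kappa^2}. \tag{5}$$

*Remark 1:* When $\kappa$ is bounded below, as the proof in [1] tacitly assumes, (5) implies the inequality of [1, Theorem 1]:

$$\mathcal E(f_{\mathbf z}^k)-\mathcal E(f_\rho)\le C'\mathcal B^2\Big(m^{-\frac{d+2s}{2d+2s}}\log\frac2\delta+k^{-1}+n^{-2r}\Big). \tag{6}$$

Indeed, $\tau\le4\varepsilon\log(2/\delta)$, and the factor $(1+M/\mathcal B)^2$ goes into $C'$, which in [1] may depend on $\phi$, $d$, $X$, $M$, and $f_\rho$. For $f_\rho\ne0$ this factor is bounded independently of $\mathcal B$, because (3) gives $\|f_\rho\|\le2\mathcal B$. Inequality (5) is somewhat stronger than (6), since its confidence term is only $\log(3/\delta)/m$.

*Remark 2:* Gaussian and inverse multiquadric kernels have a positive infimum on $X\times X$, which bounds $\kappa$ below. For these kernels, (6) therefore holds as printed for the algorithm of [1]. With $\nu_i=1$, it holds for every kernel satisfying (2).

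*Remark 3:* For kernels that may vanish, such as Wendland functions, put $\gamma=\min_i\|g_i\|_\rho$. Inequality (12) below, applied to $Rg_i$, gives $\gamma^2\le2\kappa^2+C\tau$ on the event used to prove (5). Thus $\kappa\ge\gamma/2$ on that event as soon as $C\tau\le\gamma^2/2$.

## IV. Two Examples

Both examples use $X=[0,1]$, $r=1$, and the algorithm of [1]. They play no role in the proof of Theorem 1.

*Example 1 (the factor $\kappa^{-2}$ is necessary):* Take the Wendland function $\phi(z,x)=1-|z-x|$, with $z_1=0$ and $z_2=1$, and let $y\equiv1$. Then $f_\rho=g_1+g_2$, and (3) holds for every $n$ with $\mathcal B=2$. Run the algorithm with $n=1$.

Let $\rho_X$ put mass $1/(2m)$ at $0$ and the remaining mass at $1-t$, where $0<t<1$. With probability at least $1/2$, all inputs equal $1-t$. In that case $\kappa=t$, and induction gives $\beta_{\mathbf z}^k=1/k$ and $f_{\mathbf z}^k=g_1/t$. Hence

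$$\Delta(f_{\mathbf z}^k)=\frac{(\kappa^{-1}-1)^2}{2m}.$$

Letting $t\to0$ contradicts (6) with $\delta=1/4$, for every $m$ and $k$.

Allowing $C'$ to depend on $\rho_X$ does not help. For uniform $\rho_X$ and $m=1$, the estimator $g_1/(1-x_1)$ has error at least of order $\delta^{-2}$ with probability $2\delta$, as $\delta\to0$.

*Example 2 (smoothness in $x$ is insufficient):* For each $m$, consider the $2^m$ piecewise linear functions that vanish at $0$ and take the values $\pm m^{-1/4}$ at the nodes $j/m$, $1\le j\le m$. List them in order of increasing $m$ as $\psi_2,\psi_3,\dots$, and let $\psi_1=0$. Put $z_i=1/i$ and $\phi(z_i,\cdot)=(2+\psi_i)/3$, interpolate linearly in $z$, and set $\phi(0,\cdot)=2/3$. This kernel is continuous and uniformly Hölder in $x$ with $s=1/4$. Its values lie in $[1/3,1]$, so $\kappa\ge1/3$.

Let $x$ be uniform on the $m$ nodes and $y$ an independent fair sign, so that $f_\rho=0$. Take $\mathcal B=6$, $k=m$, and $n$ large enough to include the $m$th block of the list. Let $S_j$ be the sum of the outputs observed at $j/m$, and put

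$$T_1=\frac1m\sum_j|S_j|,\qquad T_2=\frac1m\sum_jS_j^2 .$$

We have $T_1\le1$, $\mathbf ET_1\ge(1-1/m)^{m-1}\ge1/e$, and $\mathbf ET_2=1$. Therefore $T_1\ge1/6$ and $T_2\le16$ with probability at least $1/e-1/6-1/16>1/8$.

On this event, some $\psi_i=3(g_i-g_1)$ has $\mathcal E_{\mathbf z}(\psi_i)\le1-\frac13m^{-1/4}+m^{-1/2}$. The Cauchy–Schwarz inequality and Proposition 3 below, which uses no smoothness, give respectively

$$1-8\|f_{\mathbf z}^k\|_\rho\le\mathcal E_{\mathbf z}(f_{\mathbf z}^k)\le1-\tfrac13m^{-1/4}+49m^{-1/2}.$$

So $\Delta(f_{\mathbf z}^k)$ is at least of order $m^{-1/2}$, while (6) with $\delta=1/8$ would give $O(m^{-3/5})$.

## V. Proof of Theorem 1

We decompose the error, estimate the approximation, sample, and hypothesis errors in turn, and then combine the estimates.

### A. Error Decomposition Strategy

Let $K=\mathcal B\operatorname{conv}(D_n^*)$, and let $\hat f$ minimize $\mathcal E_{\mathbf z}$ over this compact convex set. Since $\kappa\le\nu_i\le1$, we have $h\in K$ and $\kappa K\subset B_{\mathcal B}$. Also $u_k:=k\beta_{\mathbf z}^kg_{\mathbf z}^k$ belongs to $K$, and by induction so does $f_{\mathbf z}^k=\alpha_kf_{\mathbf z}^{k-1}+u_k/k$.

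It follows that the functions

$$v_k=\kappa(f_{\mathbf z}^k-\hat f),\qquad w=\kappa\hat f+(1-\kappa)h$$

lie in $B_{2\mathcal B}$. The identity $\kappa(f_{\mathbf z}^k-f_\rho)=v_k+(w-f_\rho)-(1-\kappa)(h-f_\rho)$ and (1) give

$$\kappa^2\Delta(f_{\mathbf z}^k)\le3\big(\|v_k\|_\rho^2+\Delta(w)+\Delta(h)\big). \tag{7}$$

Convexity of $\mathcal E_{\mathbf z}$ and the choice of $\hat f$ give

$$\Delta_{\mathbf z}(w)\le\Delta_{\mathbf z}(h). \tag{8}$$

### B. Approximation Error

We need only the standard Chernoff bound for a single function.

*Lemma 1:* Let $g$ be a fixed function with $\|g\|\le T$, where $T\ge M$, and let $t>0$. Each of the two inequalities

$$\pm\big(\Delta_{\mathbf z}(g)-\Delta(g)\big)\le\tfrac12\Delta(g)+32T^2t/m$$

holds with probability at least $1-e^{-t}$.

*Proof:* The variable

$$\xi=(g(x)-y)^2-(f_\rho(x)-y)^2=(g(x)-f_\rho(x))(g(x)+f_\rho(x)-2y)$$

satisfies $\mathbf E\xi=\Delta(g)$, $|\xi|\le4T^2$, and $\mathbf E\xi^2\le16T^2\Delta(g)$. Let $\lambda=1/(32T^2)$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we get $\mathbf Ee^{\pm\lambda(\xi-\Delta(g))}\le e^{\lambda\Delta(g)/2}$. Multiply over the $m$ independent examples and apply Markov's inequality. ∎

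*Proposition 1:* We have $\Delta(h)\le\mathcal B^2n^{-2r}$ and, with probability at least $1-\delta/3$,

$$\Delta_{\mathbf z}(h)\le\tfrac32\mathcal B^2n^{-2r}+32(M+\mathcal B)^2\tau. \tag{9}$$

*Proof:* Use (1), (3), and Lemma 1 with $T=M+\mathcal B$ and $t=\log(3/\delta)$. ∎

### C. Sample Error

For a set $U$ of functions, let $U^{(b)}$ denote the set of averages of $b$ elements of $U$, with repetition allowed.

*Lemma 2:* Let $a,b$ be positive integers and $j=\min(a,b)$. Suppose that $U$ consists of at most $a$ functions, each bounded by $\sigma$. Then

$$\log|U^{(b)}|\le j\log\frac{e(a+b)}j,$$

and every $f\in\operatorname{conv}U$ is the mean of a random $F\in U^{(b)}$ with $\operatorname{Var}F(x)\le j\sigma^2/b^2$ for all $x$.

*Proof:* Counting multisets gives $|U^{(b)}|\le\binom{a+b}{j}\le(e(a+b)/j)^j$.

Write $f=\sum_up_uu$ as a convex combination. Fill $b$ places by first taking $\lfloor bp_u\rfloor$ copies of each $u$. The number of places left is $q=\sum_u\{bp_u\}\le j$, where the braces denote fractional parts. If $q>0$, fill these by independent draws, choosing $u$ with probability $\{bp_u\}/q$. Let $F$ be the average of the $b$ functions. Each $u$ occurs $bp_u$ times in expectation, so $\mathbf EF=f$. Each of the $q$ draws contributes at most $\sigma^2/b^2$ to the variance. ∎

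The next lemma is the heart of the proof. It involves neither $\rho$ nor the sample.

*Lemma 3:* There is a finite set $G$ of functions bounded by $C$, with $\log|G|\le Cm\varepsilon$, such that every $f\in B_1$ admits a random $F\in G$ with

$$|\mathbf EF(x)-f(x)|+\operatorname{Var}F(x)\le C\varepsilon\qquad\text{for all }x\in X. \tag{10}$$

*Proof:* Enclose $X$ in a half-open cube and split it dyadically, into $2^{ld}$ subcubes at level $l$. Fix a point of $X$ in each subcube that meets $X$, and let $\pi_lz$ be the point fixed in the level $l$ subcube containing $z$. Set

$$U_0=\{\pm\phi(\pi_0z,\cdot)\},\qquad U_l=\{\pm(\phi(\pi_lz,\cdot)-\phi(\pi_{l-1}z,\cdot)):z\in X\}\quad(l\ge1).$$

A subcube determines its parent, so $U_l$ has at most $a_l=2\cdot2^{ld}$ elements. By (2), they are bounded by $\sigma_l=C2^{-ls}$.

Let $L=\lceil s^{-1}\log_2m\rceil$. Replacing each center $z$ in $f\in B_1$ by $\pi_Lz$ and telescoping, we obtain

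$$\Big\|f-\sum_{l=0}^Lf_l\Big\|\le\frac Cm\le C\varepsilon,\qquad f_l\in\operatorname{conv}U_l .$$

Now define

$$b_l=\lceil\sqrt m\,2^{-ls}\rceil,\qquad G=U_0^{(b_0)}+\dots+U_L^{(b_L)}.$$

The elements of $G$ are bounded by $\sum_l\sigma_l\le C$. Round the $f_l$ independently by Lemma 2, and let $F\in G$ be the sum of the results. Then $\mathbf EF=\sum_lf_l$. Since $\sigma_l/b_l\le C/\sqrt m$, we have, with $j_l=\min(a_l,b_l)$,

$$\log|G|\le W,\qquad\operatorname{Var}F(x)\le\frac{CW}m,\qquad\text{where } W=\sum_{l=0}^Lj_l\log\frac{e(a_l+b_l)}{j_l}.$$

It remains to show that $W\le CN$, where $N=m\varepsilon=m^{d/(2d+2s)}$. The levels with $b_l=1$ contribute at most $C(1+L)^2\le CN$ in total. For the others, define the real number $l_0$ by $2^{l_0d}=N$. Then also $\sqrt m\,2^{-l_0s}=N$, and so

$$a_l=2N2^{(l-l_0)d},\qquad b_l\le2N2^{-(l-l_0)s}.$$

Put $t=|l-l_0|$. As $s\le d$, we have $j_l\le2N2^{-st}$ and $a_l+b_l\le4N2^{dt}$. The function $j\mapsto j\log(eA/j)$ increases on $(0,A]$, so the $l$th term of $W$ is at most

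$$2N2^{-st}\log\big(2e\,2^{(d+s)t}\big)\le CN(1+t)2^{-st}.$$

For each integer $i\ge0$, at most two levels have $t\in[i,i+1)$. These bounds therefore sum to at most $CN$. ∎

*Proposition 2:* Let $R\ge M$. Each of the following statements holds with probability at least $1-\delta/3$:

$$\Delta(f)\le2\Delta_{\mathbf z}(f)+CR^2\tau\qquad\text{for all }f\in B_R, \tag{11}$$

$$\|f\|_\rho^2\le2\|f\|_m^2+CR^2\tau\qquad\text{for all }f\in B_R. \tag{12}$$

*Proof:* Apply Lemma 1 with $t=\log(3|G|/\delta)\le Cm\tau$ to each function $Rg$, $g\in G$. By the union bound, with probability at least $1-\delta/3$,

$$\Delta(Rg)\le2\Delta_{\mathbf z}(Rg)+CR^2\tau\qquad\text{for all }g\in G. \tag{13}$$

Fix a sample for which (13) holds. Given $f\in B_R$, let $F$ be the rounding of $f/R$ from Lemma 3. Taking expectations over $F$ alone,

$$\mathbf E(RF(x)-y)^2=(R\,\mathbf EF(x)-y)^2+R^2\operatorname{Var}F(x).$$

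By (10), this differs from $(f(x)-y)^2$ by at most $CR^2\varepsilon$, for every $x\in X$ and $|y|\le R$. Hence $\mathbf E\Delta(RF)$ and $\mathbf E\Delta_{\mathbf z}(RF)$ are within $CR^2\varepsilon$ of $\Delta(f)$ and $\Delta_{\mathbf z}(f)$, respectively. Putting $g=F$ in (13) and averaging proves (11).

Statement (12) is (11) for the distribution of $(x,0)$, whose regression function is zero. ∎

### D. Hypothesis Error

*Proposition 3:* For every sample and every $k\ge1$,

$$\|f_{\mathbf z}^k-\hat f\|_m^2\le\mathcal B^2/k .$$

*Proof:* The choice of $g_{\mathbf z}^k$ gives $\mathcal B\langle r_k,g_{\mathbf z}^k\rangle_m\ge\langle r_k,\hat f\rangle_m$. Using $\|g_{\mathbf z}^k\|_m\le1$ and comparing $\beta_{\mathbf z}^k$ with $\mathcal B/k$ in (4), we find

$$\|y-f_{\mathbf z}^k\|_m^2\le\|r_k\|_m^2-\frac{2\mathcal B}k\langle r_k,g_{\mathbf z}^k\rangle_m+\frac{\mathcal B^2}{k^2}\le\Big\|r_k-\frac{\hat f}k\Big\|_m^2+\frac{\mathcal B^2}{k^2}.$$

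Put $e_k=f_{\mathbf z}^k-\hat f$ and $\eta=y-\hat f$. Then

$$y-f_{\mathbf z}^k=\eta-e_k,\qquad r_k-\frac{\hat f}k=\eta-\alpha_ke_{k-1},\qquad e_k-\alpha_ke_{k-1}=\frac{u_k-\hat f}k .$$

Expanding the squares yields

$$\|e_k\|_m^2\le\alpha_k^2\|e_{k-1}\|_m^2+\frac2k\langle\eta,u_k-\hat f\rangle_m+\frac{\mathcal B^2}{k^2}.$$

The inner product is nonpositive, because $\hat f$ minimizes $\|y-f\|_m$ over the convex set $K$, which contains $u_k$. Thus

$$k^2\|e_k\|_m^2\le(k-1)^2\|e_{k-1}\|_m^2+\mathcal B^2,$$

and summing gives $k^2\|e_k\|_m^2\le k\mathcal B^2$. ∎

### E. Final Derivation of the Error Estimate

*Proof of Theorem 1:* Take $R=M+2\mathcal B$, so that $v_k,w\in B_R$. With probability at least $1-\delta$, statements (9), (11), and (12) all hold. By (12) and Proposition 3, for every $k$,

$$\|v_k\|_\rho^2\le2\kappa^2\mathcal B^2/k+CR^2\tau .$$

By (11), (8), and (9),

$$\Delta(w)\le2\Delta_{\mathbf z}(h)+CR^2\tau\le3\mathcal B^2n^{-2r}+CR^2\tau .$$

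Insert these bounds and $\Delta(h)\le\mathcal B^2n^{-2r}$ into (7), and divide by $\kappa^2$. This proves (5). ∎

## VI. Concluding Remarks

The proof differs from that of [1] in three ways. One explicit finite set replaces the empirical covering numbers. A union bound followed by averaging replaces the localized empirical process inequality. A single recursion replaces the two greedy analyses of [1], one for the sample and one for the population. Two remarks explain why nothing is lost.

*Remark 4:* It matters that the rounding is almost unbiased. An arbitrary approximant at distance $\sqrt\varepsilon$ from $f$ can change the empirical error by an amount of order $\sqrt\varepsilon$, through its correlation with the noise. Controlling that correlation is the usual task of chaining. Under (10), it averages to $O(\varepsilon)$.

*Remark 5:* No logarithm appears because $a_l$ and $b_l$ are both of order $N$ near the level $l_0$, where the number of multisets is only $e^{O(N)}$. Away from $l_0$, the bounds on the terms of $W$ decay geometrically. At the coarse levels, keeping the integer parts in Lemma 2 is what makes the variance decay as well.

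Proposition 3 bounds the distance to $\hat f$, and not the difference $\mathcal E_{\mathbf z}(f_{\mathbf z}^k)-\mathcal E_{\mathbf z}(\hat f)$. It therefore does not answer the question of [2] recalled in Section III-A. The learning rate does not depend on the answer.
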